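# MINIMAX RATES FOR NONPARAMETRIC ONLINE LEARNING WITH ONE-SIDED FEEDBACK

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adversarial contextual online learning with a scalar action, where playing an action reveals the losses of all larger actions and nothing else. For every policy class, we determine the minimax regret up to a factor $O(\log^2T)$ and show that, to this accuracy, it equals the minimax regret under full information. The result covers non-convex Lipschitz losses and the discontinuous semi-Lipschitz losses that arise in auctions. Against Lipschitz policies on $[0,1]^d$, the minimax regret is $\Theta(T^{(d-1)/d})$ for Lipschitz losses ($d\ge3$) and $\Theta(T^{d/(d+1)})$ for reserve pricing in second-price auctions ($d\ge2$). It is $\tilde\Theta(\sqrt T)$ in the remaining dimensions. This closes both gaps for one-sided feedback left by Cesa-Bianchi, Gaillard, Gentile and Gerchinovitz (2017). The upper bounds hold against adaptive adversaries, and for Lipschitz policies the algorithm runs in polynomial time.

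## 1. Introduction

This paper concerns the following repeated decision problem:

1. In round $t=1,\dots,T$, the learner is shown a context $x_t$ and picks an action $y_t\in[0,1]$.
2. The learner pays $\ell_t(y_t)$ and observes $\ell_t(y)$ for every $y\ge y_t$. The losses of smaller actions stay hidden.

The goal is to compete with the best policy in a class $\mathcal F$ of maps from contexts to actions. A seller who sets a reserve price and sees only the bids that meet it receives feedback of this kind. So does a bidder in a first-price auction who is told only the winning bid.

When all of $\ell_t$ is revealed, the problem with Lipschitz losses is well understood. Against Lipschitz policies on $[0,1]^d$, $d\ge2$, the minimax regret is $T^{(d-1)/d}$ up to logarithms [8, 15]. The upper bound rests on *chaining*: nearby policies have nearby losses, so choosing among them is cheap. Bandit feedback destroys this advantage, and costs $\Omega(T^{2/3})$ even without contexts [10].

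Cesa-Bianchi et al. [3] introduced the nonparametric problem with one-sided feedback and showed that part of the advantage survives. For Lipschitz losses, their tree of Exp4 learners has regret $\tilde O(T^{(3d-1)/(3d+2)})$. Eldowa and Gaillard [5] still list this as the known rate in their recent comparison of feedback models. Auction revenues are only *semi-Lipschitz*, which rules out the chaining argument of [3], and for these losses that paper obtains $\tilde O(T^{(d+1)/(d+2)})$ from a flat cover. Neither bound came with a matching lower bound. This leaves a basic question:

> *What is the minimax regret under one-sided feedback, and how much of it is caused by the missing information?*

**Our contributions and related work.** We show that the missing information costs at most a polylogarithmic factor.

1. We give one algorithmic template that chains under one-sided feedback. It handles Lipschitz losses, and semi-Lipschitz losses whose jumps point either up or down.
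2. For every policy class, we characterize the minimax regret through the sequential fat-shattering dimension. The lower bounds hold under full information and oblivious adversaries. The upper bounds hold under one-sided feedback and adaptive adversaries.
3. For Lipschitz policies, we obtain the exact exponent in every dimension, including for second-price and first-price auctions (Table 1).

| Losses | Dimension | Upper bound of [3] | Minimax regret |
|---|---|---|---|
| Lipschitz | $d=2$ | $\tilde O(T^{5/8})$ | $\boldsymbol{\tilde\Theta(T^{1/2})}$ |
| Lipschitz | $d\ge3$ | $\tilde O(T^{(3d-1)/(3d+2)})$ | $\boldsymbol{\Theta(T^{(d-1)/d})}$ |
| Semi-Lipschitz; second-price auctions | $d=1$ | $\tilde O(T^{2/3})$ | $\boldsymbol{\tilde\Theta(T^{1/2})}$ |
| Semi-Lipschitz; second-price auctions | $d\ge2$ | $\tilde O(T^{(d+1)/(d+2)})$ | $\boldsymbol{\Theta(T^{d/(d+1)})}$ |

**Table 1:** One-sided feedback against 1-Lipschitz policies on $[0,1]^d$. Bold entries are proved here.

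Several ingredients come from earlier work. We run dual averaging [13] over mixed strategies on inexact models of non-convex losses, as in Héliou et al. [9]. The regularizer is the nested entropy of Martin et al. [12]. Eldowa and Gaillard [5] use it on a policy tree, with shifted importance-weighted loss increments, for two-point feedback. Our rule for Lipschitz losses adapts their construction to ordered feedback, where the variance is a harmonic sum [1, 3]. The logarithmic transform of the estimates is related to Prod [4] and to implicit exploration [14]. The covering lemma and the lower bound for Lipschitz losses follow [2, 15].

For discontinuous losses, the closest work is that of Han et al. [6]. They obtain $\tilde O(\sqrt T)$ regret in first-price auctions against univariate Lipschitz policies under *full* information, by adding at each node an expert that bids on the safe side of all the others. We also retreat to the safe side. The new difficulty is that the adversary can place a jump where it is rarely observed, and Rules 2 and 3 below are designed to pay for every such jump separately. With censored feedback, Han, Zhou and Weissman [7] obtain $\tilde O(\sqrt T)$ regret when the competing bids are i.i.d. The exponent $d/(d+1)$ also appears in the pricing problem of Mao et al. [11], where the buyer's value is assumed to be a Lipschitz function of the context. We assume nothing about the bids.

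Our results concern scalar actions. For a general policy class we make no claim about running time.

## 2. Setup and preliminaries

### 2.1. The model

Fix a horizon $T\ge2$, a context set $\mathcal X$ and a nonempty class $\mathcal F\subseteq[0,1]^{\mathcal X}$. The losses $\ell_t:[0,1]\to[0,1]$ belong to one of three classes, which is known to the learner:

- $\mathcal L_\uparrow$: the map $y\mapsto\ell(y)+y$ is nondecreasing. These are the semi-Lipschitz losses of [3], and they may jump up.
- $\mathcal L_\downarrow$: the map $y\mapsto\ell(y)-y$ is nonincreasing. These losses may jump down.
- $\mathcal L_{\rm Lip}=\mathcal L_\uparrow\cap\mathcal L_\downarrow$: the 1-Lipschitz losses.

Throughout, we set
$$\kappa=2\ \text{ for }\mathcal L_{\rm Lip},\qquad \kappa=1\ \text{ for }\mathcal L_\uparrow\text{ and }\mathcal L_\downarrow .$$

An *oblivious* adversary fixes all pairs $(x_t,\ell_t)$ in advance. An *adaptive* adversary may choose $(x_t,\ell_t)$ after seeing $y_1,\dots,y_{t-1}$. We write $\mathbb E_t$ for the expectation given the past and $(x_t,\ell_t)$, and $\ln_+=\max\{\ln,0\}$. The class of maps $[0,1]^d\to[0,1]$ that are 1-Lipschitz for the sup norm is denoted $\mathrm{Lip}_d$.

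### 2.2. Regret and complexity

The learner's regret is
$$\mathrm{Reg}(T)=\sum_{t=1}^T\ell_t(y_t)-\inf_{f\in\mathcal F}\sum_{t=1}^T\ell_t(f(x_t)).$$
Let $\mathrm{Val}^{\rm full}$ be the minimax value of $\mathbb E[\mathrm{Reg}(T)]$ under full information and oblivious adversaries. Let $\mathrm{Val}^{\rm os}$ be the minimax value under one-sided feedback and adaptive adversaries. Clearly $\mathrm{Val}^{\rm full}\le\mathrm{Val}^{\rm os}$.

The class $\mathcal F$ *$\alpha$-shatters a tree of depth $D$* if there are contexts $x^i(\sigma_1,\dots,\sigma_{i-1})$ and reals $s^i(\sigma_1,\dots,\sigma_{i-1})$, $i\le D$, with the following property. For every $\sigma\in\{\pm1\}^D$, some $f\in\mathcal F$ satisfies $\sigma_i(f(x^i)-s^i)\ge\alpha/2$ for all $i$. The *sequential fat-shattering dimension* $\mathrm{fat}(\alpha)$ is the supremum of such depths [15].

### 2.3. Examples of one-sided feedback

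**Example 1 (Reserve prices).** In a second-price auction with top bids $\beta^{(1)}\ge\beta^{(2)}$ in $[0,1]$, the reserve $y$ earns $\max\{y,\beta^{(2)}\}\mathbf 1\{y\le\beta^{(1)}\}$. One minus this revenue lies in $\mathcal L_\uparrow$. The bids that meet the reserve $y_t$ determine the revenue of every $y\ge y_t$. So do the realized revenue and the top bid, which is the feedback assumed in [3].

**Example 2 (First-price bidding).** A bidder with known value $\nu\in[0,1]$ who picks $y$ submits $\min\{y,\nu\}$. Against the highest competing bid $\beta$, the utility is $(\nu-y)_+\mathbf 1\{y\ge\beta\}$. Capping the bid at $\nu$ only helps a comparator. One minus this utility lies in $\mathcal L_\downarrow$.

Suppose only the winning bid is announced. A loser sees $\beta$, and a winner knows that $\beta\le y_t$. In both cases the utility of every $y\ge y_t$ is determined.

## 3. Bracket trees and dual averaging

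### 3.1. Bracketing the policy class

Both the feedback and the losses distinguish up from down. We therefore approximate policies by nested intervals, which provide upper and lower approximations at once. Let $w_m=2^{-m}$.

**Definition 1.** A *bracket tree* of depth $M\ge1$ has node sets $V_m=E_1\times\dots\times E_m$, where each $E_m$ is finite and nonempty. In round $t$, every node receives an interval computed from $x_1,\dots,x_t$. The root receives $[0,1]$. If the parent of a node in $V_m$ receives $[a,a+w_{m-1}]$, the node receives
$$[\,a+kw_m/2,\ a+kw_m/2+w_m\,]\qquad\text{for some digit }k\in\{0,1,2\}.$$
The tree *brackets* $\mathcal F$ if, for every $f\in\mathcal F$ and every context sequence, some leaf's interval contains $f(x_t)$ in every round $t$.

We write $[a_m(v),b_m(v)]$ for the current interval of the level-$m$ ancestor of a leaf $v$, omitting $t$. Thus
$$0=a_0\le\dots\le a_M\le b_M\le\dots\le b_0=1,\qquad a_m-a_{m-1}\le w_m,\qquad b_{m-1}-b_m\le w_m .$$
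Functions on $V_m$ are also regarded as functions on the leaves.

**Lemma 1.** *Each of the following bounds, when finite for all $m\le M$, is achieved by some tree that brackets $\mathcal F$:*

*(a) $|E_m|$ is at most the sup-norm covering number of $\mathcal F$ at radius $w_m/4$;*

*(b) $\ln|E_m|\le\mathrm{fat}(w_m/4)\,\ln(1+8T/w_m)$;*

*(c) $\ln|E_m|\le2^{(m+1)d}\ln3$, if $\mathcal F=\mathrm{Lip}_d$.*

All proofs are in the appendices.

### 3.2. Construction of the algorithm

Fix numbers $0<H_1\le\dots\le H_M$ with $H_m\ge\ln|V_m|$, and define
$$n_m=w_m^{2-\kappa}T,\qquad\Lambda_m=1+\ln_+\frac{n_m}{H_m},\qquad\theta_m=\sqrt{\frac{H_m}{n_m\Lambda_m}} .\tag{1}$$
The sequence $\theta_m$ is nondecreasing. The learning rates are $\eta_m=\theta_m/(2w_m)$ if $\kappa=2$, and $\eta_m=\theta_m/3$ if $\kappa=1$. For a distribution $p$ on the leaves, with marginal $p^{(m)}$ on $V_m$, the regularizer is
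$$h(p)=\sum_{m=1}^M\eta_m^{-1}\,\mathrm{KL}\big(p^{(m)}\,\|\,\mathrm{unif}(V_m)\big).$$

> **Algorithm 1.** For $t=1,\dots,T$:
> 1. Let $p_t$ minimize $\sum_{s<t}\langle p,\hat\ell_s\rangle+h(p)$ over distributions $p$ on the leaves.
> 2. Observe $x_t$ and draw $y_t$ by the rule for the loss class.
> 3. Build that rule's increments $X_{t,m}:V_m\to\mathbb R$ from the feedback.
> 4. Set $\hat\ell_t=\sum_{m=1}^M\eta_m^{-1}\ln(1+\eta_mX_{t,m})$.

The leaf entropy ensures that $p_t$ has full support. We now give the three rules, dropping the index $t$ from $p_t$, $\ell_t$ and $X_{t,m}$. Each rule also names a *leaf loss* $c_t$, which is used in the analysis.

**Rule 1 (for $\mathcal L_{\rm Lip}$).** The leaf loss is $c_t=\ell(b_M)$. Draw $v\sim p$ and play $y_t=b_M(v)$. With $\Gamma(y)=p(b_M\le y)$, set
$$X_m=\big[\ell(b_m)-\ell(b_{m-1})+w_m\big]\,\frac{\mathbf 1\{y_t\le b_m\}}{\Gamma(b_m)} .$$

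For the other two rules, we split the loss into a linear part and a mixture of unit jumps. Let $\omega=2^{-M-1}$ and $\mathcal Z=\{\omega,2\omega,\dots,1\}$. All endpoints and all played actions lie on the grid $\mathcal Z\cup\{0\}$. Take the upper signs for $\mathcal L_\downarrow$ and the lower signs for $\mathcal L_\uparrow$. Telescoping gives, on this grid,
$$\ell(y)=\text{const}\pm\Big[y+\sum_{z\in\mathcal Z}\mu(z)\mathbf 1\{y<z\}\Big],\qquad\mu(z)=\omega\pm\big[\ell(z-\omega)-\ell(z)\big].\tag{2}$$
Here $\mu\ge0$ and $\sum_z\mu(z)\le2$. The weight $\mu(z)$ is observed whenever $y_t<z$, and we write $Q(z)$ for the probability of this event. Both rules use increments of the form
$$X_m=X_m^0+\sum_{z\in\mathcal Z}\mu(z)X_m^z .\tag{3}$$

**Rule 2 (for $\mathcal L_\downarrow$).** The leaf loss is $c_t=\ell(b_M)$. Put $G_m(z)=p(b_m<z)$ and $P_m(z)=G_m(z)-G_{m-1}(z)$. Draw $y_t$ from the distribution on the grid given by
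$$Q(z)=\min\{s\in[1/T,1]:\Psi_z(s)\le1\},\qquad\Psi_z(s)=\sum_{m=1}^M\frac{P_m(z)}{s+\theta_m},$$
and set
$$X_m^0=w_m-(b_{m-1}-b_m),\qquad X_m^z=\frac{\mathbf 1\{y_t<z\}}{Q(z)}\,\mathbf 1\{b_m<z\le b_{m-1}\}.$$

**Rule 3 (for $\mathcal L_\uparrow$).** The leaf loss is $c_t=\ell(a_M)$. Put $\Gamma_m(y)=p(a_m\le y)$ and
$$r_m(v)=\min\Big\{1,\ \frac{3\theta_m}{\Gamma_{m-1}(a_{m-1}(v))}\Big\}.$$
Draw $v\sim p$ and an independent uniform $U\in[0,1]$. Play $a_{m-1}(v)$ for the smallest $m$ with $U\le r_m(v)$, or $a_M(v)$ if there is no such $m$. With $G_m(z)=p(a_m<z)$ and $R_m(z)=\max\{Q(z),G_m(z)\}$, set
$$X_m^0=w_m-(a_m-a_{m-1}),\qquad X_m^z=\mathbf 1\{y_t<z\}\Big[\frac{\mathbf 1\{a_{m-1}<z\}}{R_{m-1}(z)}-\frac{\mathbf 1\{a_m<z\}}{R_m(z)}\Big].$$

Rules 2 and 3 address different obstacles. For $\mathcal L_\downarrow$, moving up avoids jumps but loses information, and the equation $\Psi_z(s)=1$ balances the two effects. For $\mathcal L_\uparrow$, almost all the mass may sit just above a jump that is rarely seen. Plain importance weighting would then add a large common term to all of that mass. The level-dependent denominators $R_m$ remove this term.

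## 4. General regret bounds

### 4.1. A chaining guarantee

We call the increments *unbiased* if
$$\sum_{m=1}^M\mathbb E_tX_{t,m}(v)-c_t(v)\quad\text{does not depend on the leaf }v.\tag{4}$$
Their *estimation cost* in round $t$ is
$$S_t=\sum_{m=1}^M\mathbb E_t\big\langle p_t,\varphi_{\eta_m}(X_{t,m})\big\rangle,\qquad\varphi_\eta(x)=\frac{\eta x^2}{1+\eta x}.$$
The first result does not depend on how the increments are built.

**Proposition 1.** *Suppose the increments are unbiased and $\eta_mX_{t,m}>-1$. Then there are random variables $Z_m,Z_m'$ with $\mathbb Ee^{Z_m}\le1$ and $\mathbb Ee^{Z_m'}\le1$ such that*
$$\max_{v\in V_M}\sum_{t=1}^T\big[\langle p_t,c_t\rangle-c_t(v)\big]\le\sum_{m=1}^M\frac{2\ln|V_m|+Z_m+Z_m'}{\eta_m}+\sum_{t=1}^TS_t .$$

For discontinuous losses, $S_t$ alone can be too large, because a jump inside a short bracket is not small. The sampling rules compensate for this: the action they play avoids the jump often enough to pay for estimating it. The next lemma is the central step.

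**Lemma 2.** *Each rule is well defined and uses only one-sided feedback. Its increments are unbiased and satisfy $\eta_mX_{t,m}>-1$. In every round,*
$$\mathbb E_t\ell_t(y_t)-\langle p_t,c_t\rangle+S_t\le\frac2T+7\sum_{m=1}^Mw_m\theta_m\Lambda_m .\tag{5}$$

Together, these two statements give a bound of Dudley type.

**Theorem 1.** *If the tree brackets $\mathcal F$, then against every adaptive adversary Algorithm 1 satisfies*
$$\mathbb E[\mathrm{Reg}(T)]\le2+w_MT+13\sum_{m=1}^M\sqrt{w_m^\kappa\,T\,H_m\Lambda_m}.\tag{6}$$
*Suppose in addition that $H_m\ge\ln|V_m|+m+\ln(3/\delta)$ for all $m$, where $\delta\in(0,1)$. Then, with probability at least $1-\delta$, $\mathrm{Reg}(T)$ is at most the right-hand side of (6) plus $\sqrt{T\ln(3/\delta)}$.*

The factor $w_m^\kappa$ acts as a variance at scale $w_m$. A flat cover uses variance $1$. Semi-Lipschitz losses allow variance $w_m$, even though they may change by a constant inside an arbitrarily short bracket.

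### 4.2. The minimax regret of every policy class

Define
$$\mathfrak C_\kappa=\sup_{0<\alpha\le1}\min\Big\{\alpha T,\ \sqrt{\alpha^\kappa\,T\,\mathrm{fat}(\alpha)}\Big\}.$$

**Theorem 2.** *There is an absolute constant $C$ such that, for every policy class and each of the three loss classes,*
$$\frac{\mathfrak C_\kappa}{32}\le\mathrm{Val}^{\rm full}\le\mathrm{Val}^{\rm os}\le C\big(1+\mathfrak C_\kappa\ln^2T\big).$$

In particular, $\mathrm{Val}^{\rm os}=O(1+\mathrm{Val}^{\rm full}\ln^2T)$. To this accuracy, the direction of the jumps is also irrelevant, although the feedback is not symmetric.

## 5. Applications to Lipschitz policies and auctions

When the entropy grows fast enough, the finest levels dominate (6). At those levels $\Lambda_m=O(1)$, so the logarithms disappear.

**Corollary 1.** *Let $\mathcal F=\mathrm{Lip}_d$, or let $\mathcal F$ be any class whose sup-norm metric entropy at radius $\alpha$ is $O(\alpha^{-d})$ for a real $d>0$. Put $q=d+2-\kappa$. Then*
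$$\mathrm{Val}^{\rm os}=\begin{cases}O(T^{1-1/q})&q>2,\\ O(\sqrt T\,\ln^{3/2}T)&q=2,\\ O(\sqrt{T\ln T})&q<2,\end{cases}$$
*with constants depending on $d$ and on the entropy bound. For $\mathrm{Lip}_d$, we also have $\mathrm{Val}^{\rm full}\ge\max\{T^{1-1/q},\sqrt T\}/64$.*

Auction losses form a small subset of the semi-Lipschitz losses, so they need their own lower bound. The rate turns out to be the same.

**Theorem 3.** *Consider Example 1 or Example 2, with adversarial contexts in $[0,1]^d$, adversarial bids and values, and the policy class $\mathrm{Lip}_d$. For $d\ge2$, the minimax regret is $\Theta(T^{d/(d+1)})$. For $d=1$, it is $\Omega(\sqrt T)$ and $O(\sqrt T\ln^{3/2}T)$. The lower bounds hold even if the adversary is oblivious and all bids are revealed.*

In particular, take the bidder's value as the context in Example 2. The winning bid alone then suffices for $\tilde O(\sqrt T)$ regret against all Lipschitz bidding strategies. This needs neither the full information used in [6] nor the i.i.d. competing bids used in [7].

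The tree of Lemma 1(c) has exponentially many leaves, but they never need to be enumerated.

**Proposition 2.** *For $\mathcal F=\mathrm{Lip}_d$ with $d$ fixed, the bounds of Corollary 1 are attained with $O(\sqrt T\ln T)$ real arithmetic operations per round, counting $\exp$ and $\ln$ as operations. Rule 2 also solves $O(\sqrt T)$ monotone scalar equations per round.*

## Appendix A. Basic properties of bracket trees

**Proof of Lemma 1.** The three possible child intervals have length $w_m$ and are offset by $w_m/2$. Hence every subset of the parent interval with diameter at most $w_m/2$ lies in one of them.

Call a map from finite context sequences to $\mathbb R$ an *expert*. Suppose $E_m$ is a set of experts such that, for every $f\in\mathcal F$ and every context sequence, some member of $E_m$ is within $w_m/4$ of $f(x_t)$ in all rounds. Give the node $(e_1,\dots,e_m)$ the leftmost child interval that contains all points of the parent interval within $w_m/4$ of the prediction of $e_m$. By induction on $m$, the tuple of experts that track $f$ has $f(x_t)$ in its interval in every round.

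*(a)* Take $E_m$ to be a sup-norm cover.

*(b)* Let $\alpha=w_m/4$ and $D=\mathrm{fat}(\alpha)$. For a nonempty $\mathcal G\subseteq\mathcal F$ and a context $x$, put
$$\mathcal G_j=\{f\in\mathcal G:f(x)\in[j\alpha,(j+1)\alpha)\},\qquad0\le j\le1/\alpha .$$
Call $j$ *full* if $\mathcal G_j$ is nonempty and has the same $\alpha$-dimension as $\mathcal G$.

Two full indices cannot satisfy $j'\ge j+2$. Otherwise, joining their shattered trees under the root $x$, with witness $(j+\frac32)\alpha$, would give a deeper tree shattered by $\mathcal G$. So if $j$ is the smallest full index, the *default prediction* $(j+1)\alpha$ is within $\alpha$ of $f(x)$ for every $f\in\mathcal G$ whose index is full. If there is no full index, or $\mathcal G$ is empty, let the default be $0$.

An expert is specified by a list of at most $D$ pairs $(t,j)$ with distinct times. It starts from $\mathcal G=\mathcal F$. In a listed round it predicts $j\alpha$ and replaces $\mathcal G$ by $\mathcal G_j$. In other rounds it makes the default prediction.

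Given $f$ and a context sequence, list successively the rounds in which the index of $f$ is not full, together with that index. Each listed round keeps $f$ in $\mathcal G$ and lowers the dimension, so there are at most $D$ of them. The resulting expert is always within $\alpha$ of $f$. There are at most $(1+2T/\alpha)^D$ lists.

*(c)* Let $\mathcal C_m$ be the dyadic partition of $[0,1]^d$ into cubes of side $w_m/2$, and let $E_m=\{0,1,2\}^{\mathcal C_m}$. When $x_t\in K\in\mathcal C_m$, the node $(e_1,\dots,e_m)$ uses the digit $e_m(K)$. For $f\in\mathrm{Lip}_d$, the set $f(K)$ has diameter at most $w_m/2$. The digits can therefore be chosen level by level so that the interval used on $K$ contains $f(K)$. ∎

## Appendix B. Regret derivations

### B.1. The template bound

**Proof of Proposition 1.** Write $\hat\ell_{t,m}=\eta_m^{-1}\ln(1+\eta_mX_{t,m})$, and let $\Phi_t$ be the minimum value in step 1 of the algorithm. Then $\Phi_1=0$.

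The minimizer $p_t$ has full support. By first-order optimality, the objective at any $p'$ equals $\Phi_t$ plus the Bregman divergence of $h$ between $p'$ and $p_t$. Therefore
$$\Phi_{t+1}-\Phi_t=\min_{p'}\sum_m\Big[\langle p',\hat\ell_{t,m}\rangle+\eta_m^{-1}\mathrm{KL}\big(p'^{(m)}\|p_t^{(m)}\big)\Big]\ge\sum_mg_{t,m},$$
where
$$g_{t,m}=-\eta_m^{-1}\ln\big\langle p_t,(1+\eta_mX_{t,m})^{-1}\big\rangle .$$
The inequality applies the Gibbs variational principle to each level separately. Bounding $\Phi_{T+1}$ by the objective at a point mass gives, for every leaf $v$,
$$\sum_{t,m}g_{t,m}\le\sum_{t,m}\hat\ell_{t,m}(v)+\sum_m\frac{\ln|V_m|}{\eta_m}.\tag{7}$$

Now define
$$Z_m=\max_{u\in V_m}\eta_m\sum_t\big[\hat\ell_{t,m}(u)-\mathbb E_tX_{t,m}(u)\big]-\ln|V_m|,$$
$$Z_m'=\eta_m\sum_t\big[\mathbb E_t\langle p_t,X_{t,m}-\varphi_{\eta_m}(X_{t,m})\rangle-g_{t,m}\big].$$
For each node $u$,
$$\mathbb E_te^{\eta_m\hat\ell_{t,m}(u)}=1+\eta_m\mathbb E_tX_{t,m}(u)\le e^{\eta_m\mathbb E_tX_{t,m}(u)}.$$
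Applying the tower rule over $t$, and bounding the maximum over $u$ by a sum, gives $\mathbb Ee^{Z_m}\le1$. Likewise, the identity $(1+\eta x)^{-1}=1-\eta(x-\varphi_\eta(x))$ gives
$$\mathbb E_te^{-\eta_mg_{t,m}}=1-\eta_m\mathbb E_t\langle p_t,X_{t,m}-\varphi_{\eta_m}(X_{t,m})\rangle .$$
Since $1-s\le e^{-s}$, we get $\mathbb Ee^{Z_m'}\le1$. Substituting both definitions into (7) yields
$$\sum_{t,m}\big[\langle p_t,\mathbb E_tX_{t,m}\rangle-\mathbb E_tX_{t,m}(v)\big]\le\sum_m\frac{2\ln|V_m|+Z_m+Z_m'}{\eta_m}+\sum_tS_t .$$
By (4), the left-hand side equals $\sum_t[\langle p_t,c_t\rangle-c_t(v)]$. ∎

### B.2. Two preliminary inequalities

**Lemma B.1.** *If $Y$ is a real random variable with finitely many values and distribution function $\Gamma$, then $\mathbb E\min\{1,\theta_m/\Gamma(Y)\}\le\theta_m\Lambda_m$.*

*Proof.* The expectation is a right-endpoint Riemann sum of the nonincreasing function $s\mapsto\min\{1,\theta_m/s\}$ on $[0,1]$. It is thus bounded by the integral, which is at most $\theta_m(1+\ln_+(1/\theta_m))$. If $n_m\le H_m$, then $\theta_m\ge1$ and the logarithm vanishes. Otherwise $\ln(1/\theta_m)=\frac12(\Lambda_m-1)+\frac12\ln\Lambda_m\le\Lambda_m-1$. ∎

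The next lemma reduces Rules 2 and 3 to the analysis of a single jump.

**Lemma B.2.** *Let $\kappa=1$ and suppose $\theta_mX_m^z>-1$ for all $m$ and $z$. Then $\eta_mX_m>-1$, and*
$$S_t\le\sum_m\theta_mw_m^2+\sum_z\mu(z)S^z,\qquad\text{where }S^z=\sum_m\mathbb E_t\langle p,\varphi_{\theta_m}(X_m^z)\rangle .$$

*Proof.* Since $\sum_z\mu(z)\le2$, equation (3) expresses $X_m$ as a convex combination of $3X_m^0$ with weight $1/3$, the terms $3X_m^z$ with weights $\mu(z)/3$, and $0$. All of these exceed $-1/\eta_m$, because $\theta_m=3\eta_m$.

The function $\varphi_\eta(x)=x-\eta^{-1}+\eta^{-1}(1+\eta x)^{-1}$ is convex on $(-1/\eta,\infty)$ and vanishes at $0$. It also satisfies $\varphi_\eta(3x)/3=\varphi_{3\eta}(x)$. The claim follows from Jensen's inequality and $0\le X_m^0\le w_m$. ∎

### B.3. Proof of Lemma 2

**Rule 1.** Let $\Delta_m=\ell(b_m)-\ell(b_{m-1})+w_m$. It lies in $[0,2w_m]$, and it is observed when $y_t\le b_m$. Also $\Gamma(b_m)\ge\Gamma(b_M)>0$. The increments are nonnegative, and their expectations sum to $\ell(b_M)-\ell(1)+\sum_mw_m$, so (4) holds.

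Using $\eta_m\Delta_m\le\theta_m$, we have for each leaf
$$\mathbb E_t\varphi_{\eta_m}(X_m)=\frac{\eta_m\Delta_m^2}{\Gamma(b_m)+\eta_m\Delta_m}\le2w_m\min\Big\{1,\frac{\theta_m}{\Gamma(b_M)}\Big\}.$$
Lemma B.1 gives $S_t\le2\sum_mw_m\theta_m\Lambda_m$. Since $\mathbb E_t\ell(y_t)=\langle p,c_t\rangle$, inequality (5) follows.

**Rule 2.** *The sampling distribution exists.* The function $\Psi_z$ is continuous and nonincreasing, and $\Psi_z(1)\le1$. Hence $Q(z)$ is well defined. With $G_0=0$ and $\theta_{M+1}=\infty$, summation by parts gives
$$\Psi_z(s)=\sum_mG_m(z)\Big[\frac1{s+\theta_m}-\frac1{s+\theta_{m+1}}\Big].$$
The differences in brackets are nonnegative, so $\Psi_z(s)$ is nondecreasing in $z$. Thus $Q(z)$ is nondecreasing as well, and it defines a distribution on the grid.

*Unbiasedness.* The term $X_m^z$ vanishes unless $\mu(z)$ is observed. All increments are nonnegative. Moreover, $\sum_mX_m^0=b_M+\text{const}$ and $\sum_m\mathbb E_tX_m^z=\mathbf 1\{b_M<z\}$. By (2), condition (4) holds.

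*The cost of one jump.* Fix $z$ and omit it from $Q$, $G_m$ and $P_m$. Direct calculation gives
$$S^z=\sum_m\frac{P_m\theta_m}{Q+\theta_m}=G_M-Q\,\Psi_z(Q).$$
We have $\Psi_z(Q)\le1$, with equality unless $Q=1/T$. Therefore
$$0\le Q-G_M+S^z\le1/T.\tag{8}$$

*The cost of moving up.* Since $\theta_m$ is nondecreasing, $1\ge\Psi_z(Q)\ge G_m/(Q+\theta_m)$. It follows that
$$S^z\le\sum_mP_m(z)\min\{1,\theta_m/G_m(z)\}.$$
Let $\Gamma_m'(y)=p(b_m\le y)$. A leaf contributes to $P_m(z)$ exactly when $b_m<z\le b_{m-1}$. This happens for at most $w_m/\omega$ values of $z$, and for each of them $G_m(z)\ge\Gamma_m'(b_m)$.

On the grid, $y=1-\omega\sum_z\mathbf 1\{y<z\}$. The left inequality in (8) and Lemma B.1 then give
$$\mathbb E_ty_t-\langle p,b_M\rangle=\omega\sum_z\big[G_M(z)-Q(z)\big]\le\omega\sum_zS^z\le\sum_mw_m\theta_m\Lambda_m .\tag{9}$$

*Conclusion.* By (2) and Lemma B.2, the left-hand side of (5) is at most
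$$\mathbb E_ty_t-\langle p,b_M\rangle+\sum_m\theta_mw_m^2+\sum_z\mu(z)\big[Q(z)-G_M(z)+S^z\big].$$
By (8) and (9), this is at most $2\sum_mw_m\theta_m\Lambda_m+2/T$.

**Rule 3.** *The observation probability.* Fix $z$ and omit it as before. Now $1=G_0\ge\dots\ge G_M$. Put
$$P_m=G_{m-1}-G_m=p(a_{m-1}<z\le a_m),\qquad\rho_m=\min\{1,3\theta_m/G_{m-1}\},$$
with $\rho_m=1$ if $G_{m-1}=0$.

If $a_{m-1}(v)<z$, then $\Gamma_{m-1}(a_{m-1}(v))\le G_{m-1}$, so $r_m(v)\ge\rho_m$. Given such a leaf, the event $y_t<z$ therefore has probability at least $\rho_m$. In addition, $y_t\le a_M(v)$ always holds. The events $\{a_{m-1}<z\le a_m\}$, $m\le M$, and $\{a_M<z\}$ partition the leaves. Consequently,
$$Q\ge G_M+\sum_mP_m\rho_m>0\qquad\text{and}\qquad Q\ge\rho_mG_{m-1}\ \text{ for every }m.\tag{10}$$

*Unbiasedness.* Again $X_m^z$ vanishes unless $\mu(z)$ is observed. We have $R_0=1$, and $R_M=Q$ by (10). Telescoping gives $\sum_m\mathbb E_tX_m^z=Q-\mathbf 1\{a_M<z\}$. Also $\sum_mX_m^0=-a_M+\text{const}$. By (2), condition (4) holds.

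*The cost of one jump.* We claim that, for every $m$,
$$\theta_mX_m^z\ge-\tfrac13\qquad\text{and}\qquad\mathbb E_t\langle p,\varphi_{\theta_m}(X_m^z)\rangle\le P_m\rho_m.\tag{11}$$

First suppose $G_{m-1}\le Q$. Then $R_{m-1}=R_m=Q$, so $X_m^z\ge0$. The expectation in (11) equals $P_m\theta_m/(Q+\theta_m)$, which is at most $P_m\rho_m$.

Now suppose $G_{m-1}>Q$. The second part of (10) forces $\rho_m<1$, so $\rho_m=3\theta_m/G_{m-1}$. Here $R_{m-1}=G_{m-1}$ and $G_m\le R_m\le G_{m-1}$. On the event $y_t<z$, the function $X_m^z$ equals $1/G_{m-1}$ on leaves of total mass $P_m$. It equals $-\zeta$ on leaves of total mass $G_m$, and $0$ elsewhere, where
$$0\le\zeta=\frac1{R_m}-\frac1{G_{m-1}}\le\frac{P_m}{G_{m-1}R_m}.$$
Since $R_m\ge Q\ge P_m\rho_m$, we have $\theta_m\zeta\le P_m\rho_m/(3Q)\le1/3$. Using $Q\le G_{m-1}$ and $QG_m\le R_m^2$, the expectation in (11) is at most
$$Q\Big[\frac{\theta_mP_m}{G_{m-1}^2}+\frac32\theta_mG_m\zeta^2\Big]\le\frac{\theta_mP_m}{G_{m-1}}+\frac32\theta_m\Big(\frac{P_m}{G_{m-1}}\Big)^2\le\frac52\cdot\frac{\theta_mP_m}{G_{m-1}}\le P_m\rho_m .$$
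This proves (11). Summing over $m$ and using (10), we obtain
$$G_M-Q+S^z\le0.\tag{12}$$

*The cost of moving down.* The rule stops at index $m$ with probability at most $r_m(v)$. When it does, $a_M(v)-y_t\le w_{m-1}=2w_m$. Lemma B.1 gives $\langle p,r_m\rangle\le3\theta_m\Lambda_m$, so
$$\langle p,a_M\rangle-\mathbb E_ty_t\le6\sum_mw_m\theta_m\Lambda_m.\tag{13}$$

*Conclusion.* By (11), Lemma B.2 applies. Together with (2), it bounds the left-hand side of (5) by
$$\langle p,a_M\rangle-\mathbb E_ty_t+\sum_m\theta_mw_m^2+\sum_z\mu(z)\big[G_M(z)-Q(z)+S^z\big].$$
By (12) and (13), this is at most $7\sum_mw_m\theta_m\Lambda_m$. ∎

### B.4. Upper bounds on the regret

**Proof of Theorem 1.** If the leaf $v$ brackets $f$, then $c_t(v)\le\ell_t(f(x_t))+w_M$. Indeed, Rules 1 and 2 use the endpoint above $f(x_t)$ and have $\ell_t\in\mathcal L_\downarrow$. Rule 3 uses the endpoint below and has $\ell_t\in\mathcal L_\uparrow$. Proposition 1 and Lemma 2 thus give
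$$\mathrm{Reg}(T)\le2+w_MT+\sum_m\Big[\frac{2\ln|V_m|+Z_m+Z_m'}{\eta_m}+7Tw_m\theta_m\Lambda_m\Big]+\sum_t\big[\ell_t(y_t)-\mathbb E_t\ell_t(y_t)\big].$$
Let $A_m=\sqrt{w_m^\kappa TH_m\Lambda_m}$. By (1), $Tw_m\theta_m\Lambda_m=A_m$. The quantity $2H_m/\eta_m$ equals $4A_m$ if $\kappa=2$ and $6A_m$ if $\kappa=1$. Applying $s\le e^s-1$ to $Z_m$ and $Z_m'$, and taking expectations, proves (6).

For the tail bound, Markov's inequality shows that each of $Z_m,Z_m'$ exceeds $m+\ln(3/\delta)$ with probability at most $e^{-m}\delta/3$. These probabilities sum to less than $2\delta/3$. Outside these events, each numerator above is at most $2H_m$. By the Azuma–Hoeffding inequality, the last sum exceeds $\sqrt{T\ln(3/\delta)}$ with probability at most $\delta/3$. ∎

**Proof of the upper bound in Theorem 2.** Put $\alpha_m=w_m/4$ and $B=\max\{\mathfrak C_\kappa,1\}$. If $\alpha_1T\le B$, any learner has regret at most $T\le8B$. Otherwise, let $M$ be the largest integer with $\alpha_MT>B$. Then $M\le\log_2T$ and $w_MT=8\alpha_{M+1}T\le8B$.

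For $m\le M$ we have $\alpha_mT>\mathfrak C_\kappa$. The definition of $\mathfrak C_\kappa$ therefore forces $\mathrm{fat}(\alpha_m)\le\mathfrak C_\kappa^2/(\alpha_m^\kappa T)$. Since also $1/\alpha_m\le T$, Lemma 1(b) and a geometric sum give
$$\ln|V_m|\le\frac{2\,\mathfrak C_\kappa^2\ln(1+2T^2)}{\alpha_m^\kappa T}.$$
Take $H_m=\max\{\ln|V_m|,T^{-2}\}$, so that $\Lambda_m\le1+3\ln T$. The levels with $H_m=T^{-2}$ contribute $O(1)$ to (6) in total. Every other level contributes $O(\mathfrak C_\kappa\ln T)$, and there are at most $\log_2T$ levels. ∎

## Appendix C. The general lower bound

**Lemma C.1.** *If $N\sim\mathrm{Bin}(n,\pi)$ and $s^2=n\pi(1-\pi)>0$, then $\mathbb E(n\pi-N)_+\ge\frac14\min\{s^2,s\}$.*

*Proof.* The centered variable $W=N-n\pi$ has $\mathbb EW^2=s^2$ and $\mathbb EW^4\le s^2+3s^4$. By Hölder's inequality,
$$\mathbb E|W|\ge\frac{(\mathbb EW^2)^{3/2}}{(\mathbb EW^4)^{1/2}}\ge\frac{s^2}{\sqrt{1+3s^2}}\ge\tfrac12\min\{s^2,s\}.$$
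Finally, $\mathbb E(-W)_+=\frac12\mathbb E|W|$. ∎

**Proof of the lower bound in Theorem 2.** Fix $\alpha\in(0,1]$ with $\mathrm{fat}(\alpha)\ge1$, and take an $\alpha$-shattered tree of depth $D=\min\{\mathrm{fat}(\alpha),T\}$. Use $D$ blocks of $n=\lfloor T/D\rfloor\ge T/(2D)$ rounds each. Any remaining rounds have zero loss.

In block $i$, show the context $x^i(\sigma_1,\dots,\sigma_{i-1})$, where the signs are defined below. Let $\chi_i$ be the function that is $0$ up to $s^i-\alpha/2$, is $1$ from $s^i+\alpha/2$ on, and is linear in between. The losses in the block are
$$\ell_t(y)=\frac\alpha2+\Big(\xi_t-\frac\alpha2\Big)\chi_i(y),$$
with independent variables $\xi_t$ of mean $\alpha/2$. For $\mathcal L_{\rm Lip}$, let $\xi_t$ be uniform on $\{0,\alpha\}$, so all slopes are at most $1/2$ in absolute value. For $\mathcal L_\uparrow$, let $\xi_t\sim\mathrm{Bernoulli}(\alpha/2)$, so all slopes are at least $-1/2$.

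At the end of the block, set $\sigma_i=+1$ if the block's $\xi_t$ sum to less than $n\alpha/2$, and $\sigma_i=-1$ otherwise.

This random sequence does not depend on the learner's actions. Every learner has expected loss $n\alpha/2$ per block. The policy that realizes $\sigma$ has loss $\min\{n\alpha/2,\sum_t\xi_t\}$ in each block. The expected regret is thus at least $D\,\mathbb E(n\alpha/2-\sum_{t\le n}\xi_t)_+$.

For $\mathcal L_{\rm Lip}$, apply Lemma C.1 with $\pi=1/2$. The regret is at least
$$\frac{D\alpha\sqrt n}{16}\ge\frac{\alpha\sqrt{TD}}{32}=\frac1{32}\min\Big\{\alpha T,\sqrt{\alpha^2T\,\mathrm{fat}(\alpha)}\Big\}.$$
For $\mathcal L_\uparrow$, apply it with $\pi=\alpha/2$, so that $s^2\ge n\alpha/4\ge\alpha T/(8D)$. The regret is at least
$$\frac1{32}\min\big\{\alpha T,\sqrt{\alpha TD}\big\}=\frac1{32}\min\Big\{\alpha T,\sqrt{\alpha T\,\mathrm{fat}(\alpha)}\Big\}.\tag{14}$$
The equality holds because both minima equal $\alpha T$ when $D=T$. For $\mathcal L_\downarrow$, replace $\chi_i$ by $1-\chi_i$ and reverse the signs $\sigma_i$.

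For each learner, some realization of the sequence attains at least the expected regret. Taking the supremum over $\alpha$ completes the proof. ∎

## Appendix D. Derivations for Lipschitz policies and auctions

We use the following fact twice. Let $\alpha=1/k$ for a positive integer $k$. The $k^d$ points of $\{0,\alpha,\dots,1-\alpha\}^d$ are $\alpha$-separated. Hence any assignment to these points of values in $[0,1]$ that differ by at most $\alpha$ extends to a member of $\mathrm{Lip}_d$. In particular, $\mathrm{fat}(1/k)\ge k^d$.

**Proof of Corollary 1.** By Lemma 1(a) or 1(c), we may take $H_m=c\,2^{md}$ for a constant $c\ge1$. The $m$-th summand of (6) is then $\sqrt{cT\Lambda_m}\,2^{m(q-2)/2}$. Choose $M=\lceil(\log_2T)/\max\{q,2\}\rceil$.

If $q>2$, then $n_m/H_m\le2^{q(M-m)}$, so $\Lambda_m\le1+q(M-m)$. The sum in (6) is at most
$$\sqrt{cT}\;2^{M(q-2)/2}\sum_{j\ge0}2^{-j(q-2)/2}\sqrt{1+qj}=O(T^{1-1/q}),$$
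and $w_MT\le T^{1-1/q}$.

If $q\le2$, then $w_MT\le\sqrt T$ and $\Lambda_m\le1+\ln T$. The factors $2^{m(q-2)/2}$ sum to $M$ when $q=2$ and to $O(1)$ when $q<2$.

For the lower bound, take $k=\lceil T^{1/q}\rceil$ and $\alpha=1/k$. Then $\sqrt{\alpha^\kappa Tk^d}=\alpha T\sqrt{k^q/T}\ge\alpha T$, so $\mathfrak C_\kappa\ge T^{1-1/q}/2$. Taking $\alpha=1$ gives $\mathfrak C_\kappa\ge\sqrt T$. Now apply Theorem 2. ∎

**Proof of Theorem 3.** The upper bounds are Corollary 1 with $\kappa=1$.

For the lower bound in Example 1, put $k=\lceil T^{1/(d+1)}\rceil\ge2$, $\alpha=1/k$ and $D=\min\{k^d,T\}$. Show each of $D$ grid points for $n=\lfloor T/D\rfloor$ rounds, and let all bids be $0$ in any remaining rounds. Within the blocks, let $\beta^{(2)}=0$, and draw independently
$$\beta^{(1)}=\begin{cases}\frac12&\text{with probability }\pi=\frac{2\alpha}{1+2\alpha},\\[2pt] \frac12+\alpha&\text{otherwise.}\end{cases}$$
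Since $(\frac12+\alpha)(1-\pi)=\frac12$, no reserve has expected revenue above $\frac12$.

Let $N$ be the number of rounds of a block in which $\beta^{(1)}=\frac12$. The better of the reserves $\frac12$ and $\frac12+\alpha$ earns
$$\frac n2+\Big(\frac12+\alpha\Big)(n\pi-N)_+$$
in that block. One Lipschitz policy makes the better choice in all blocks at once.

Since $\alpha\le\pi\le\frac12$, we have $n\pi(1-\pi)\ge n\alpha/4$. The calculation leading to (14) then bounds the regret from below by $\frac1{64}\min\{\alpha T,\sqrt{\alpha TD}\}$. As $D\ge T^{d/(d+1)}\ge\alpha T$, this equals $\alpha T/64\ge T^{d/(d+1)}/128$.

For Example 2, take $\nu=1$ and $\beta=1-\beta^{(1)}$. The utility of the bid $y$ then equals the revenue of the reserve $1-y$ above, and $\mathrm{Lip}_d$ is invariant under $f\mapsto1-f$. ∎

**Proof of Proposition 2.** Use the tree of Lemma 1(c). Under each rule, $\hat\ell_{t,m}$ depends on a node only through $a_{m-1}$ and the level-$m$ digit at $x_t$. The cumulative model of a leaf $(e_1,\dots,e_M)$ therefore has the form
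$$\sum_m\sum_{K\in\mathcal C_m}L_m\big(K,a^K,e_m(K)\big),$$
where $a^K$ is the left endpoint of the leaf's level-$(m-1)$ interval on $K$. For each cube $K$, the table $L_m(K,\cdot,\cdot)$ has $O(2^m)$ entries.

By the chain rule for relative entropy, with $\tau_m=\sum_{j\ge m}\eta_j^{-1}$,
$$h(p)=\sum_m\tau_m\,\mathbb E_p\,\mathrm{KL}\big(p(e_m\in\cdot\mid e_1,\dots,e_{m-1})\,\|\,\mathrm{unif}(E_m)\big).$$
Define the following backwards in $m$, omitting the sum over $K'$ when $m=M$:
$$B_m(K,a,k)=L_m(K,a,k)+\sum_{K'\in\mathcal C_{m+1},\,K'\subseteq K}W_{m+1}\big(K',a+kw_m/2\big),$$
$$W_m(K,a)=-\tau_m\ln\Big(\frac13\sum_{k=0}^2e^{-B_m(K,a,k)/\tau_m}\Big).$$

We claim that, given $e_1,\dots,e_{m-1}$, the minimal contribution of levels $m,\dots,M$ to the objective is $\sum_KW_m(K,a^K)$. By backward induction, the cost of choosing $e_m$ is $\sum_KB_m(K,a^K,e_m(K))$, which is additive over cubes. The Gibbs variational principle then proves the claim. It also shows that the optimal digits are conditionally independent, with probabilities proportional to $e^{-B_m(K,a^K,k)/\tau_m}$.

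Under $p_t$, the intervals at $x_t$ thus form a Markov chain with known transitions and $O(2^M)$ states in total. Its marginals and the distribution functions used by the rules take $O(M2^M)$ operations. Rule 2 also solves one scalar equation per $z\in\mathcal Z$.

For Rule 3, we may replace the single variable $U$ by independent uniforms $U_1,\dots,U_M$, stopping at the first $m$ with $U_m\le r_m(v)$. The proof of Lemma 2 used only three properties of the sampling rule:

- the action is always at most $a_M(v)$;
- it is at most $a_{m-1}(v)$ with probability at least $r_m(v)$;
- the rule stops at $m$ with probability at most $r_m(v)$.

All three still hold, and one forward pass through the stopped chain now computes $Q$. Given $Q$, partial sums over $z$ produce all increments (3) in $O(M2^M)$ operations.

A round changes only the tables of the $M$ cubes that contain $x_t$. We update them from fine to coarse, maintaining the sums over subcubes incrementally. The tables of unvisited cubes are zero and need not be stored. Since $2^M\le2\sqrt T$, the claim follows. ∎
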